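\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}

\title{Strategizing against No-swap-regret Learners: A Proof by Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can no one earn more than the Stackelberg value against a no-swap-regret learner? We give a two-paragraph proof of this theorem of Deng, Schneider and Sivan. We prove it in its strong form: the optimizer's gain over the Stackelberg benchmark is at most a game-dependent constant times the learner's swap regret. The proof checks one affine inequality at finitely many points and then takes an expectation. It applies to every finite two-player game and yields the best possible constant.
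\end{abstract}

\section{Introduction}

An \emph{optimizer} and a \emph{learner} play the same finite game for $T$ rounds. In a single round, the most the optimizer could earn by committing to a mixed strategy and receiving a best response is the Stackelberg value $V$. Over many rounds he has other options, since he can train the learner in one phase and exploit her in the next. When does this help him?

\citet{DSS19} showed that it can help against mean-based learners, but never against a learner with no swap regret: such a learner holds every optimizer to $VT+o(T)$. We take this upper bound (Theorem~7 of their revised arXiv version) as the main theorem of their paper, since it is the basis of the later theory of non-manipulable learning. We do not revisit their matching lower bound or their results on mean-based learners.

The theorem is easy when the swap regret is exactly zero. The difficulty is that best responses are discontinuous, so an action that is nearly optimal for the learner may pay the optimizer far more than an optimal one does.

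\paragraph{Our results.}
We give a short, self-contained proof that the optimizer's utility is at most $VT+C\cdot\Reg_{swap}$, where $C$ depends only on the game (Theorem~\ref{thm:main}). The observation behind it is that the inequality we need is \emph{affine} on each of the learner's best-response regions. It therefore only has to hold at their vertices, and at finitely many points it holds as soon as $C$ is large. The sole background fact is that a polytope is the convex hull of its finitely many vertices, which we also prove in a few lines in the appendix.

The same argument gives slightly more than the original theorem. It allows weakly dominated actions. It only needs the expected regret of each fixed swap to be small, rather than the expectation of the maximum. Finally, the constant it produces is optimal (Proposition~\ref{prop:sharp}).

\paragraph{Comparison to prior work.}
The earlier proofs we know of start from the case of zero regret and then show that this case is stable.

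The revised proof of \citet{DSS19} shows that a joint distribution of play with small swap regret is close to one with none, and then converts distance into utility. The closeness is an error bound in the style of \citet{Hoffman52}, which they prove using Euclidean projection, normal cones and compactness. \citet{LC24}, working in a more general model, obtain a bound linear in the regret by perturbing the optimizer's strategy until an approximate best response becomes exact. This requires a positive inducibility gap, which in a bimatrix game comes from excluding weakly dominated actions and applying a separation theorem. The review of \citet{Hartline26} introduces an auxiliary function, the optimistic Stackelberg value at regret $r$, and studies it as $r\to0$. One can also pass to limits of the empirical distribution of play, as in the theory of asymptotic menus \citep{ACS24,ACMMSS25}. That argument is short, but by itself it gives $o(T)$ with no rate.

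Our proof has no stability step. It never looks for a nearby strategy with zero regret, and it uses no norm, limit, separation theorem or duality.

\paragraph{Other related work.}
The ingredients are classical, and our contribution is only the proof assembled from them. Conditioning on the learner's action is taken from \citet{DSS19}. The zero-regret case amounts to the fact that a leader gains nothing by committing to a correlated strategy \citep{vSZ10,CK11}. Best-response regions are a standard tool for Stackelberg games \citep{CS06,vSZ10}. Inequality~\eqref{eq:key} below is an instance of what bilevel programming calls an \emph{exact penalty}. Obtaining a finite penalty from the finiteness of a vertex set is a known device in that field; see \citet{AW90} and \citet{WA93}. We have not seen it used to prove this theorem.

\section{Model and Preliminaries}

\subsection{Games and best responses}

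A game $G$ consists of finite action sets $\A$ for the optimizer and $\B$ for the learner, together with utilities $u_O,u_L:\A\times\B\to\R$. For a mixed strategy $\alpha\in\Delta(\A)$, put $u_O(\alpha,b)=\sum_a\alpha(a)u_O(a,b)$, and define $u_L(\alpha,b)$ in the same way. An action $c\in\B$ is a \emph{best response} to the strategies in the region
\[
P_c=\{\alpha\in\Delta(\A): u_L(\alpha,c)\ge u_L(\alpha,b)\text{ for all }b\in\B\}.
\]
Each $P_c$ is a polytope, possibly empty, and so is the convex hull of its finitely many vertices.

\begin{definition}
The \emph{Stackelberg value} of $G$ is $V=\max\{u_O(\alpha,b): b\in\B,\ \alpha\in P_b\}$.
\end{definition}

\subsection{Regret and swap regret}

Repeated play produces a \emph{transcript} $(a^1,b^1),\dots,(a^T,b^T)\in\A\times\B$. We allow the transcript to have any distribution. This covers adaptive and randomized optimizers, and both bandit and full-information learners. The learner's regret for a map $\pi:\B\to\B$ is
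\[
\Reg(\pi)=\sum_{t=1}^T\bigl(u_L(a^t,\pi(b^t))-u_L(a^t,b^t)\bigr).
\]

\begin{definition}
The \emph{swap regret} $\Reg_{swap}$ is the maximum of $\Reg(\pi)$ over all maps $\pi$, and the \emph{external regret} $\Reg_{ext}$ is the maximum over constant maps. A learner is \emph{no-swap-regret} if she guarantees $\E[\Reg_{swap}]\le o(T)$, and \emph{no-regret} if she guarantees $\E[\Reg_{ext}]\le o(T)$.
\end{definition}

\section{Playing against no-swap-regret learners}

\subsection{Bounding the optimizer's utility}

\begin{theorem}\label{thm:main}
For every game $G$ there is a constant $C\ge0$ such that, for every $T$ and every random transcript,
\begin{equation}\label{eq:main}
\E\Bigl[\sum_{t=1}^T u_O(a^t,b^t)\Bigr]\ \le\ VT+C\max_{\pi:\B\to\B}\E[\Reg(\pi)]\ \le\ VT+C\,\E[\Reg_{swap}].
\end{equation}
In particular, every optimizer has expected utility at most $VT+o(T)$ against a no-swap-regret learner.
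\end{theorem}

\begin{proof}
We first find $C\ge 0$ such that
\begin{equation}\label{eq:key}
u_O(\alpha,b)-V\ \le\ C\,\bigl(u_L(\alpha,c)-u_L(\alpha,b)\bigr)
\qquad\text{for all } b,c\in\B \text{ and } \alpha\in P_c .
\end{equation}
Consider one triple $(b,c,\alpha)$. The difference on the right is nonnegative because $\alpha\in P_c$. If it is positive, the inequality holds for all large $C$. If it is zero, then $b$ is also a best response to $\alpha$, so $u_O(\alpha,b)\le V$ and the inequality holds for every $C$. Hence a single $C$ works for the finitely many triples in which $\alpha$ is a vertex of $P_c$. Both sides are affine in $\alpha$, so this $C$ works on all of $P_c$.

Now pick a round $\tau$ uniformly at random, independently of the transcript. For $b\in\B$, let $\alpha_b$ be the distribution of $a^\tau$ given $b^\tau=b$ (arbitrary if this event has probability zero), and let $\pi(b)$ be a best response to $\alpha_b$. Apply \eqref{eq:key} to the triple $(b,\pi(b),\alpha_b)$ and average over $b$ with weights $\Pr[b^\tau=b]$. This gives
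\[
\E\bigl[u_O(a^\tau,b^\tau)\bigr]-V\ \le\ C\,\E\bigl[u_L(a^\tau,\pi(b^\tau))-u_L(a^\tau,b^\tau)\bigr]\ =\ \frac{C}{T}\,\E[\Reg(\pi)].
\]
Multiplying by $T$ proves the first inequality of \eqref{eq:main}. The second holds by the definition of $\Reg_{swap}$.
\end{proof}

A fixed transcript is a special case of a random one, so every transcript satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^T u_O(a^t,b^t)\ \le\ VT+C\cdot\Reg_{swap}.
\end{equation}
This is the quantitative bound established inside the proof of \citet{DSS19}. Their theorem is now proved in full, and the rest of this section records two by-products.

\subsection{The best constant}

The smallest constant that passes the vertex checks in the proof is
\[
C^*=\max\left(\{0\}\cup\left\{\frac{u_O(v,b)-V}{u_L(v,c)-u_L(v,b)}\ :\ b,c\in\B,\ v\text{ a vertex of }P_c,\ v\notin P_b\right\}\right).
\]
Thus Theorem~\ref{thm:main} holds with $C=C^*$. In no game can this be improved.

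\begin{proposition}\label{prop:sharp}
If $C\ge0$ satisfies \eqref{eq:path} for all transcripts of all lengths, then $C\ge C^*$.
\end{proposition}

\begin{proof}
Fix $b$, $c$ and $v$ as in the definition of $C^*$. For each $T$, take a transcript in which the learner always plays $b$, and choose the optimizer's actions so that their empirical distribution $v_T$ tends to $v$ as $T\to\infty$. Dividing \eqref{eq:path} by $T$ gives
\[
u_O(v_T,b)-V\le C\Bigl(\max_{b'\in\B}u_L(v_T,b')-u_L(v_T,b)\Bigr).
\]
Since $v\in P_c$, in the limit we get $u_O(v,b)-V\le C\,(u_L(v,c)-u_L(v,b))$. The last difference is positive because $v\notin P_b$, so we may divide by it.
\end{proof}

\subsection{Learners with two actions}

\citet{DSS19} also show that low external regret suffices when the learner has two actions. Their reduction bounds $\E[\Reg(\pi)]$ for each $\pi$ separately, which is exactly what \eqref{eq:main} requires.

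\begin{corollary}
If $|\B|=2$, every optimizer has expected utility at most $VT+o(T)$ against a no-regret learner.
\end{corollary}

\begin{proof}
There are four maps $\pi$. The identity has regret $0$, and each of the two constant maps has regret at most $\Reg_{ext}$. The regret of the transposition is the sum of the regrets of the two constant maps. Hence $\max_\pi\E[\Reg(\pi)]\le 2\max\{0,\E[\Reg_{ext}]\}=o(T)$, and \eqref{eq:main} applies.
\end{proof}

\appendix
\section*{Appendix}
\subsection*{Proof that a polytope is the convex hull of finitely many vertices}

We recall the textbook argument for completeness. Let $P=\{x\in\R^d:\ell_1(x)\ge0,\dots,\ell_m(x)\ge0\}$ be bounded, where the $\ell_i$ are affine. For $x\in P$, let $I(x)=\{i:\ell_i(x)=0\}$. The point $x$ is a \emph{vertex} if it is the only point of $\R^d$ at which all the $\ell_i$ with $i\in I(x)$ vanish. A vertex is determined by $I(x)$, so there are at most $2^m$ vertices.

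If $x\in P$ is not a vertex, then the $\ell_i$ with $i\in I(x)$ all vanish on some line through $x$. This line meets $P$ in a closed bounded segment containing $x$. At each endpoint some further $\ell_i$ vanishes, since otherwise the segment could be extended. By strong induction on $m-|I(x)|$, both endpoints are convex combinations of vertices, and hence so is $x$. \qed

\end{document}
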